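\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,esint}
\usepackage[a4paper,margin=2.9truecm]{geometry}

\def\eps{{\varepsilon}}
\def\R{\mathbb{R}}
\def\O{\Omega}
\def\F{\mathcal{F}}
\def\HH{\mathcal{H}}
\def\CC{\mathcal{C}}
\def\OO{\mathcal{O}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\esup}{ess\,sup}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}
\newtheorem{exam}[theo]{Example}

\title[Optimal shapes with $L^q$ data]{The optimal shapes of integral functionals with $L^q$ data}
\author{Claude}
\date{Autonomous unpublished manuscript}

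\begin{document}

\begin{abstract}
We determine all the sets that are optimal domains for an energy $\int_\O[j(x,\nabla u)-fu]\,dx$ when the datum $f$ varies in $L^q$, $q>1$. The integrand $j$ has growth $1<p<d$ and is only measurable in $x$, and a volume constraint is allowed. The answer does not depend on $j$. For $q\le d/p$ one obtains exactly the quasi open sets for the Bessel capacity of order $p/(p-1)$ and exponent $q(p-1)$, which has to be replaced by the Hausdorff content of dimension $d-pq$ when $q(p-1)\le1$. In particular, optimal domains that are not open exist if and only if $q<d/p$, or $q=d/p$ and $p>d/(d-1)$. This settles a question of Buttazzo and Shrivastava. In the same range, for the $p$-Dirichlet energy with a volume penalization, a generic datum gives optimal domains that have finite perimeter, are dense, and have empty interior.
\end{abstract}

\maketitle

\textbf{Keywords:} shape optimization, quasi open sets, Bessel capacity, Wolff potential, dead cores.

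\textbf{2020 Mathematics Subject Classification:} 49Q10, 31C45, 35J92, 35R35

\section{Introduction}\label{sintr}

Let $D$ be a bounded domain of $\R^d$ and let $1<p<d$. Given a convex integrand $j(x,z)$ of growth $p$ and a datum $f$, every $p$-quasi open set $\O\subset D$ has an energy
$$\F(\O)=\min\Big\{\int_\O\big[j(x,\nabla u)-fu\big]\,dx\ :\ u\in W^{1,p}_0(\O)\Big\}.$$
For $\lambda\ge0$ and $m>0$ this leads to the shape optimization problem
\be\label{shape}
\min\big\{\F(\O)+\lambda|\O|\ :\ \O\subset D,\ |\O|\le m\big\}.
\ee
Our question is the inverse one: {\it given $q$, which sets are optimal for some $f\in L^q(D)$?}

Buttazzo and Shrivastava \cite{BS} studied the case $m=|D|$ within a larger class of integral functionals. They proved that optimal domains are open if $q>d/p$. For $j=|z|^p/p$ they also proved that every $p$-quasi open set is optimal for some $f\in L^1(D)\cap W^{-1,p'}(D)$, and they asked whether openness can fail when $1<q\le d/p$. For other openness results we refer to \cite{BHP}, on the Laplacian with a volume constraint, and to \cite{BMV}, on problems in control form with $q>d/p$. We know of no counterexample with $q>1$, and of no description of the possible optimal domains for any $q>1$.

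Such a description is given in Theorem \ref{main}. If $q>d/p$ the optimal domains are exactly the open sets. If $q\le d/p$ they are exactly the quasi open sets relative to
$$C_{p',\,q(p-1)}\quad\hbox{when }q(p-1)>1,\qquad\qquad\HH^{d-pq}_\infty\quad\hbox{when }q(p-1)\le1.$$
Here $C_{\alpha,\beta}$ is the Bessel capacity, $p'=p/(p-1)$, and $\HH^\kappa_\infty$ is the Hausdorff content. The class is the same for every integrand $j$, however rough its dependence on $x$.

The necessity of the condition is Theorem \ref{necess}. Its proof combines the truncation argument of \cite{BHP} with the iteration of Kilpel\"ainen and Mal\'y \cite{KM}, which we adapt to minimizers with a free boundary. The potentials involved are those of Hedberg and Wolff \cite{HW}; that capacities of exponent at most one reduce to Hausdorff contents is known from the theory of function spaces \cite{Ad,Ne}.

The main point is the converse, Theorem \ref{suff}. It requires a function $u$ with a prescribed zero set and with $\dive\nabla_zj(x,\nabla u)\in L^q$. For the Laplacian one can work in $W^{2,q}$, where sums and the smooth truncations of Maz'ya and Adams are available (see \cite[Section 3.3]{AH}). In our setting neither operation can be used. We obtain $u$ instead from a single minimization, which approximates in a weighted $L^1$ norm a suitable distance from $D\setminus\O$. The key estimate is a version, with a rough weight, of the nondegeneracy property of obstacle problems; see \cite{BH} for the case of linear operators with measurable coefficients.

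In Theorem \ref{thopen} we deduce the answer to the question of \cite{BS}. Counterexamples exist for every $q<d/p$, while for $q=d/p$ they exist if and only if $p>d/(d-1)$. Example \ref{strict} shows that different exponents $q\le d/p$ give different classes of optimal domains.

Theorem \ref{generic} concerns the $p$-Dirichlet energy with a fixed $\lambda>0$, where optimal domains have finite perimeter. Whenever the exponents allow a counterexample, a generic datum provides one: both the optimal domain and its complement have positive measure in every ball of $D$.

\section{Setting of the problem and potential estimates}\label{sset}

The exponents $1<p<d$ and $1<q<\infty$ are fixed, and we write
$$p^*=\frac{dp}{d-p},\qquad\beta=q(p-1),\qquad\hbox{so that}\quad p'\beta=pq.$$
We denote by $\cp_p(E)$ the infimum of $\|v\|^p_{W^{1,p}(\R^d)}$ among the functions with $v\ge1$ a.e. near $E$. The abbreviation q.e. always refers to $\cp_p$. Functions in $W^{1,p}_0(D)$ are extended by zero and identified with their precise representatives, so that $\fint_{B_r(x)}|v-v(x)|^p\to0$ as $r\to0$ for q.e. $x$. For these facts, and for the properties of Bessel capacities recalled below, see \cite{AH}.

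Our assumptions on the integrand are:
\begin{itemize}
\item[(j1)] $j(x,z)$ is measurable in $x$, and is strictly convex and of class $C^1$ in $z$;
\item[(j2)] for some $\Lambda\ge1$ one has $\Lambda^{-1}|z|^p\le j(x,z)\le\Lambda|z|^p$ for all $x,z$.
\end{itemize}
They imply $|\nabla_zj(x,z)|\le C|z|^{p-1}$. The datum belongs to the Banach space
$$X_q=L^q(D)\cap W^{-1,p'}(D).$$
By approximation, $\langle f,v\rangle=\int_Dfv\,dx$ whenever $f\in X_q$ and $v\in W^{1,p}_0(D)$ is bounded. We set
$$J_f(v)=\int_Dj(x,\nabla v)\,dx-\langle f,v\rangle$$
and, following \cite{BS}, we introduce the problem
\be\label{aux}
\min\big\{J_f(v)+\lambda|\{v\ne0\}|\ :\ v\in W^{1,p}_0(D),\ |\{v\ne0\}|\le m\big\},
\ee
which has a solution by the direct method. If $u$ solves \eqref{aux}, then $\{u\ne0\}$ solves \eqref{shape}. Conversely, if $\O$ solves \eqref{shape}, then the minimizer $u$ of $J_f$ in $W^{1,p}_0(\O)$ solves \eqref{aux}, and $\O\supset\{u\ne0\}$ q.e., with equality a.e. when $\lambda>0$.

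We reserve the name {\it optimal domain} for the sets $\{u\ne0\}$ with $u$ a solution of \eqref{aux}; otherwise the choice $f=0$, $\lambda=0$ would make every admissible set optimal. Optimal domains are defined up to sets of zero $p$-capacity. We denote by $\OO_q$ the class of subsets of $D$ which coincide q.e. with an optimal domain for some $f\in X_q$, $\lambda\ge0$ and $m>0$.

For $0<\alpha<d$ let $k_\alpha$ be the Bessel kernel. It is comparable to $|x|^{\alpha-d}$ on bounded sets and decays exponentially. For $\beta>1$ and $\kappa\ge0$ let
\[\begin{split}
C_{\alpha,\beta}(E)&=\inf\big\{\|\varphi\|^\beta_{L^\beta(\R^d)}\ :\ \varphi\ge0,\ k_\alpha*\varphi\ge1\hbox{ on }E\big\},\\
\HH^\kappa_\infty(E)&=\inf\Big\{\sum_ir_i^\kappa\ :\ E\subset\bigcup_iB_{r_i}(x_i)\Big\}.
\end{split}\]
Both set functions are monotone and countably subadditive. We define
$$\CC_q=\begin{cases}
C_{p',\beta}&\hbox{if }q\le d/p\hbox{ and }\beta>1,\\
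\HH^{d-pq}_\infty&\hbox{if }q\le d/p\hbox{ and }\beta\le1,\\
\HH^0_\infty&\hbox{if }q>d/p.
\end{cases}$$
In the first case $p'=pq/\beta<d$. A set $\O\subset D$ is {\it$\CC_q$-quasi open} if for every $\eps>0$ there is an open set $G\subset D$ such that $\CC_q(G)<\eps$ and $\O\cup G$ is open. When $\CC_q=\HH^0_\infty$ every nonempty set has $\CC_q\ge1$, and the definition just says that $\O$ is open.

For $0\le h\in L^1_{loc}(\R^d)$ we denote by $Mh$ the centered maximal function and by
$$W_Rh(x)=\int_0^R\Big(r^p\fint_{B_r(x)}h\Big)^{1/(p-1)}\,\frac{dr}{r}$$
the Wolff potential, which is lower semicontinuous by Fatou's lemma. We shall often use that
\be\label{maxf}
\fint_{B_r(x)}h\le2^dMh(y)\qquad\hbox{for every }y\in B_r(x).
\ee

\begin{lemm}\label{pot}
The following properties hold.
\begin{itemize}
\item[(a)] If $0\le h\in L^q(\R^d)$ and $\eps>0$, there is an open set $G\subset D$ with $\CC_q(G)<\eps$ such that $W_Rh\to0$ uniformly on $D\setminus G$ as $R\to0$.
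\item[(b)] For every $\eps>0$ there is $\delta>0$ such that, if $G\subset D$ and $\CC_q(G)<\delta$, then $W_3h>1$ on $G$ for some $h\ge0$ with $\|h\|_{L^q(\R^d)}<\eps$.
\item[(c)] If $\kappa>\max\{d-pq,0\}$ and $R>0$, there is $C$ such that
$$\HH^\kappa_\infty\big(\{W_Rh>t\}\big)\le Ct^{-\beta}\|h\|^q_{L^q(\R^d)}\qquad\hbox{for all }h\ge0,\ t>0.$$
In particular, $\cp_p\big(D\cap\{W_Rh>t\}\big)\to0$ as $t\to\infty$ whenever $0\le h\in L^q_{loc}(\R^d)$.
\end{itemize}
\end{lemm}

\begin{proof}
(a) If $q>d/p$, H\"older's inequality allows us to take $G=\emptyset$. For $q\le d/p$ we first show that
\be\label{weak}
\CC_q\big(D\cap\{W_1h>t\}\big)\le Ct^{-\beta}\|h\|_{L^q}^q.
\ee
If $\beta>1$, set $\varphi=(Mh)^{1/(p-1)}$. By \eqref{maxf} and Fubini's theorem,
$$W_1h(x)\le C\int_0^1r^{p'}\fint_{B_r(x)}\varphi\ \frac{dr}r\le C\int_{B_1(x)}\frac{\varphi(y)}{|x-y|^{d-p'}}\,dy\le C\,k_{p'}*\varphi(x).$$
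Since $\|\varphi\|_{L^\beta}^\beta=\|Mh\|_{L^q}^q\le C\|h\|_{L^q}^q$, we get \eqref{weak}.

If $\beta\le1$, fix $x$ and set $a(r)=r^p\fint_{B_r(x)}h$. Since $a(r)\le Ca(s)$ for $r\le s\le2r$, we have $\sup a^q\le C\int_0^\infty a^q\,dr/r$. As $1/(p-1)\ge q$, it follows that
$$\big(W_1h(x)\big)^\beta\le C\int_0^\infty\Big(\fint_{B_r(x)}h\Big)^qr^{pq-1}\,dr.$$
Let $U=D\cap\{W_1h>t\}$ be nonempty. Frostman's lemma \cite[Theorem 8.8]{Mat} gives a measure $\mu$ with $\mu(B_r(x))\le r^{d-pq}$ for all balls and $\mu(U)\ge c\,\HH^{d-pq}_\infty(U)$; if $pq=d$ we take a Dirac mass. The measure $r^{pq-1}\,dr\,d\mu(x)$ gives mass at most $CR^d$ to every set $B_R(x_0)\times(0,R)$. By Carleson's embedding theorem \cite[Section II.2]{St}, the integral of the right-hand side above with respect to $\mu$ is then at most $C\|h\|^q_{L^q}$. Hence $t^\beta\mu(U)\le C\|h\|_{L^q}^q$, which proves \eqref{weak}.

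Now let $h_k=h1_{\{h>t_k\}}$ for $k\ge1$, with $t_k$ so large that $G_k=D\cap\{W_1h_k>1/k\}$ satisfies $\CC_q(G_k)<2^{-k}\eps$. On $D\setminus\bigcup_kG_k$ we have $W_Rh\le C\big(t_k^{1/(p-1)}R^{p'}+1/k\big)$ for all $k$ and all $R\le1$, and (a) follows.

(b) If $\CC_q=\HH^0_\infty$ we take $\delta=1$, so that $G=\emptyset$. If $\CC_q=\HH_\infty^{d-pq}$ with $pq<d$, we cover $G$ by balls $B_{r_i}(x_i)$ with $\sum_ir_i^{d-pq}<\delta<1$ and set
$$h=K\sup_i\,r_i^{-p}1_{B_{r_i}(x_i)}.$$
For $x\in B_{r_i}(x_i)$ and $2r_i\le r\le3r_i$ we have $r^p\fint_{B_r(x)}h\ge3^{-d}K$. Thus $W_3h>1$ on $G$ for a suitable $K=K(d,p)$, while $\|h\|^q_{L^q}\le C\delta$.

If $\CC_q=C_{p',\beta}$, take $\varphi\ge0$ with $k_{p'}*\varphi\ge1$ on $G$ and $\|\varphi\|_{L^\beta}^\beta<\delta$. For $\delta$ small, the complement of $B_1(x)$ contributes at most $1/2$ to $k_{p'}*\varphi(x)$, by H\"older's inequality. Set $h=K(M\varphi)^{p-1}$. By \eqref{maxf}, for $x\in G$,
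$$K^{-1/(p-1)}W_3h(x)\ge c\int_0^3r^{p'}\fint_{B_r(x)}\varphi\ \frac{dr}r\ge c\int_{B_1(x)}\frac{\varphi(y)}{|x-y|^{d-p'}}\,dy\ge c.$$
So $W_3h>1$ on $G$ for a fixed $K$, and $\|h\|_{L^q}^q=K^q\|M\varphi\|^\beta_{L^\beta}\le C\delta$.

(c) Suppose that $\int_{B_r(x)}h^q\le ct^\beta r^\kappa$ for all $r\le R$. Since $pq+\kappa-d>0$, H\"older's inequality gives $W_Rh(x)\le t$, provided $c$ is small. Hence every point of $\{W_Rh>t\}$ is the center of a ball with $r\le R$ and $r^\kappa\le Ct^{-\beta}\int_{B_r(x)}h^q$, and the estimate follows from Vitali's covering lemma. For the last assertion we restrict $h$ to the $R$-neighborhood of $D$, take $\kappa=d-p$, and use that $\cp_p(B_r)\le Cr^{d-p}$ for $r\le1$.
\end{proof}

\section{Optimal domains are $\CC_q$-quasi open}\label{snec}

In this section $u$ is a solution of \eqref{aux} with $f\in X_q$. We first remove the volume constraint.

\begin{lemm}\label{penal}
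There is a constant $L$ such that
\be\label{almost}
J_f(u)\le J_f(v)+L|\{v\ne u\}|\qquad\hbox{for every }v\in W^{1,p}_0(D).
\ee
\end{lemm}

\begin{proof}
We have $|\{v\ne0\}|-|\{u\ne0\}|\le|\{v\ne u\}|$, so \eqref{almost} holds with $L=\lambda$ if $|\{v\ne0\}|\le m$. Otherwise there is $t>0$ such that $|\{|v|>t\}|\le m\le|\{|v|\ge t\}|$. The function $v_t=(|v|-t)^+\sign v$ is then admissible in \eqref{aux}, and the set $A=\{0<|v|<t\}$ satisfies
$$|A|\le|\{v\ne0\}|-m\le|\{v\ne u\}|.$$
The coarea formula and the isoperimetric inequality give $\int_A|\nabla v|\,dx\ge c\,t\,m^{(d-1)/d}$. Therefore
$$J_f(v_t)-J_f(v)\le t\|f\|_{L^1}-\frac1\Lambda\int_A|\nabla v|^p\,dx\le\int_A\Big(C|\nabla v|-\frac1\Lambda|\nabla v|^p\Big)dx\le C|A|.$$
Since $\{v_t\ne0\}\subset\{v\ne0\}$, minimality gives $J_f(u)\le J_f(v_t)+\lambda|\{v\ne u\}|$, and the conclusion follows.
\end{proof}

A set of zero $p$-capacity need not be negligible for $\CC_q$, so we need representatives of $u$ that are defined everywhere. Fix $\tau\in(0,1)$ so small that
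$$\gamma:=(p-1)(1+\tau)\le\min\Big\{p,\ \frac d{d-p}(p-1-\tau)\Big\},$$
and for $x\in D$ set
$$u^\vee(x)=\inf\Big\{a\in\R\ :\ \lim_{r\to0}\fint_{B_r(x)}\big((u-a)^+\big)^\gamma=0\Big\},\qquad u^\wedge=-(-u)^\vee.$$
Since $\gamma\le p$, we have $u^\vee=u^\wedge=u$ q.e. in $D$.

\begin{lemm}\label{km}
There is a constant $C$ such that, for every ball $B_R(x)\subset D$ and every $a\in\R$,
$$u^\vee(x)\le a+C\Big(\fint_{B_R(x)}\big((u-a)^+\big)^\gamma\Big)^{1/\gamma}+CR+CW_{2R}f^+(x),$$
where $f$ is extended by zero outside $D$.
\end{lemm}

\begin{proof}
All balls are centered at $x$. Let $r\le R$, $b\in\R$, $\delta\ge r$, and set $y=(u-b)^+/\delta$. Take $\eta\in C_c^\infty(B_r)$ with $0\le\eta\le1$, $\eta=1$ on $B_{r/2}$ and $|\nabla\eta|\le4/r$. We use in \eqref{almost} the function
$$v=u-\delta\eta^pT(y),\qquad T(y)=1-(1+y)^{-\tau}\in[0,1].$$
On $E=\{y>0,\ \eta>0\}=\{v\ne u\}$ we have $\nabla v=(1-\theta)\nabla u-p\delta\eta^{p-1}T(y)\nabla\eta$, where $\theta=\eta^pT'(y)\in(0,1)$. By convexity and (j2),
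\[\begin{split}
j(\cdot,\nabla v)&\le(1-\theta)j(\cdot,\nabla u)+\Lambda\theta^{1-p}\big(p\delta\eta^{p-1}|\nabla\eta|\big)^p\\
&\le(1-\theta)j(\cdot,\nabla u)+C(\delta/r)^p(1+y)^\gamma
\end{split}\]
on $E$. Hence
$$\int_E\theta|\nabla u|^p\le C(\delta/r)^p\int_E(1+y)^\gamma+C\delta\int_{B_r}f^++CL|E|,$$
and the last term is controlled by the first one because $\delta\ge r$. The function $w=(1+y)^{(p-1-\tau)/p}-1$ satisfies $\eta^p|\nabla w|^p\le C\delta^{-p}\theta|\nabla u|^p1_E$ and $w^p\le(1+y)^\gamma1_{\{y>0\}}$. The Sobolev inequality for $\eta w$ thus gives
\be\label{sob}
\Big(\fint_{B_{r/2}}w^{p^*}\Big)^{p/p^*}\le C\fint_{B_r}(1+y)^\gamma1_{\{y>0\}}+C\delta^{1-p}r^p\fint_{B_r}f^+.
\ee
Moreover, by the choice of $\tau$,
\be\label{yw}
y^\gamma\le2^{-d-1}1_{\{y>0\}}+Cw^{p^*}.
\ee

Let $\sigma>0$ be a small constant, $r_k=2^{-k}R$, and define
\[\begin{aligned}
a_0&=a,&\qquad\delta_0&=R+\Big(\frac1\sigma\fint_{B_R}\big((u-a)^+\big)^\gamma\Big)^{1/\gamma},\\
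a_{k+1}&=a_k+\delta_k,&\delta_{k+1}&=\frac{\delta_k}2+r_k+\Big(\frac{r_k^p}\sigma\fint_{B_{r_k}}f^+\Big)^{1/(p-1)}.
\end{aligned}\]
We claim that $y_k=(u-a_k)^+/\delta_k$ satisfies $\fint_{B_{r_k}}y_k^\gamma\le\sigma$ for all $k$. This is clear for $k=0$; assume it for $k$. Where $y_{k+1}>0$ we have $y_k>1$ and $1+y_{k+1}\le2y_k$. Using \eqref{sob} and \eqref{yw} with $r=r_k$, $b=a_{k+1}$, $\delta=\delta_{k+1}$, we obtain
$$\fint_{B_{r_{k+1}}}y_{k+1}^\gamma\le\frac\sigma2+C\sigma^{p^*/p}\le\sigma$$
if $\sigma$ is small enough, which proves the claim.

We may assume $W_{2R}f^+(x)<\infty$. Summing the recursion gives
$$\sum_k\delta_k\le2\delta_0+4R+CW_{2R}f^+(x).$$
With $a_\infty=a+\sum_k\delta_k$ we get $\fint_{B_{r_k}}((u-a_\infty)^+)^\gamma\le\sigma\delta_k^\gamma\to0$. Hence $u^\vee(x)\le a_\infty$.
\end{proof}

\begin{theo}\label{necess}
Under assumptions (j1), (j2), every set in $\OO_q$ coincides q.e. with a $\CC_q$-quasi open set.
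\end{theo}

\begin{proof}
The set $\O=\{u^\vee<0\}\cup\{u^\wedge>0\}$ coincides q.e. with $\{u\ne0\}$. Given $\eps>0$, let $G$ be as in Lemma \ref{pot}(a) for $h=|f|$. We show that $\O\cup G$ is open.

If $u^\vee(x)<0$, there is $a<0$ such that $\fint_{B_r(x)}((u-a)^+)^\gamma\to0$. For small $R$ and $z\in B_R(x)\setminus G$, Lemma \ref{km} on $B_R(z)\subset B_{2R}(x)$ gives
$$u^\vee(z)\le a+C\Big(\fint_{B_{2R}(x)}\big((u-a)^+\big)^\gamma\Big)^{1/\gamma}+CR+C\sup_{D\setminus G}W_{2R}|f|.$$
The right-hand side tends to $a$ as $R\to0$, so $B_R(x)\subset\O\cup G$ for some $R>0$. If $u^\wedge(x)>0$ we apply the same argument to $-u$, which solves \eqref{aux} for the integrand $j(x,-z)$ and the datum $-f$.
\end{proof}

\begin{rema}
In the argument for $\{u^\wedge>0\}$ only $f^-$ is involved. If $f\ge0$, then $u\ge0$ by comparison with $u^+$, and the optimal domain is open for every $q$. Counterexamples therefore need data that change sign.
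\end{rema}

\section{Every $\CC_q$-quasi open set is an optimal domain}\label{ssuf}

Let $h\ge1$ be a function with $h-1\in L^q(\R^d)$, and let $g=Mh$. Then $g\ge1$ and $g\in L^q_{loc}(\R^d)$. We define
$$\omega(x,r)=\Big(r^p\sup_{t\ge r}\fint_{B_t(x)}h\Big)^{1/(p-1)},\qquad V(x,R)=\int_0^R\omega(x,r)\,\frac{dr}r\in[0,+\infty].$$
The supremum is nonincreasing in $r$, and $B_t(z)\subset B_{2t}(x)$ if $|x-z|\le t$. This gives
\begin{align}
&\omega(x,s)\le2^{p'}\omega(x,r)\ \hbox{ if }r\le s\le2r,\qquad V(x,2R)\le2^{p'}V(x,R),\label{doub}\\
&\omega(z,r)\le2^{d/(p-1)}\omega(x,r)\ \hbox{ if }|x-z|\le r,\label{move}\\
&g\ge2^{-d}r^{-p}\omega(x,r)^{p-1}\ \hbox{ on }B_r(x),\label{glow}\\
&\max\big\{R^{p'}/p',\,W_Rh(x)\big\}\le V(x,R)\le CW_Rg(x).\label{VW}
\end{align}
For a bounded measurable function $\xi\ge0$ on $D$ we consider the problem
\be\label{fid}
\min\Big\{\int_D\big[j(x,\nabla v)+g|v-\xi|\big]\,dx\ :\ v\in W^{1,p}_0(D)\Big\}.
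\ee
It has a unique solution $u$, and $0\le u\le\sup\xi$ by truncation. Comparing $u$ with $u+t\phi$ and letting $t\to0^\pm$ we get
$$\Big|\int_D\nabla_zj(x,\nabla u)\cdot\nabla\phi\,dx\Big|\le\int_Dg|\phi|\,dx\qquad\hbox{for every }\phi\in C^\infty_c(D).$$
Consequently
\be\label{inXq}
\dive\nabla_zj(x,\nabla u)\in X_q.
\ee
The next lemma says that, as long as $u$ stays above $\xi$, it decreases by a multiple of $V(x,R)$ between the ball $B_R(x)$ and its center.

\begin{lemm}\label{core}
There is $c_1=c_1(d,p,\Lambda)>0$ with the following property. Let $u$ solve \eqref{fid}, and let $x\in D$, $R>0$, $a\ge0$ be such that
$$\xi\le a\quad\hbox{and}\quad u\le c_1V(x,R)\qquad\hbox{a.e. in }D\cap B_R(x).$$
Then $\lim_{r\to0}\esup_{B_r(x)}u\le a$.
\end{lemm}

\begin{proof}
All balls are centered at $x$; they need not be contained in $D$. Let $k\ge a$ and $\eta\in C^\infty_c(B_R)$ with $0\le\eta\le1$. The function $v=u-\eta^p(u-k)^+$ is admissible in \eqref{fid}, and $|u-\xi|-|v-\xi|=\eta^p(u-k)^+$. Using convexity as in Lemma \ref{km}, we obtain
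\be\label{cacc}
\int\eta^p|\nabla(u-k)^+|^p+\int g\,\eta^p(u-k)^+\le C\int|\nabla\eta|^p\big((u-k)^+\big)^p.
\ee
Without the second term, this is the Caccioppoli inequality at all levels $k\ge a$. By De Giorgi's estimate \cite[Chapter 7]{Gi} it implies
$$\esup_{B_{r/2}}\,(u-k)^+\le C\fint_{B_{3r/4}}(u-k)^+\qquad\hbox{for }k\ge a,\ r\le R.$$
Write $\omega(r)=\omega(x,r)$ and $\mu(r)=\esup_{B_r}(u-a)^+$. For $0\le t\le\mu(r)$ take $k=a+\mu(r)-t$, so that $(u-k)^+\le t$ in $B_r$. Estimating the last average by means of \eqref{glow} and of the second term in \eqref{cacc}, we find
$$\mu(r/2)\le\mu(r)-t+Ct\big(t/\omega(r)\big)^{p-1}.$$
Hence there is $c_0=c_0(d,p,\Lambda)>0$ such that
\be\label{drop}
\mu(r/2)\le\mu(r)-(1-2^{-p'})\min\big\{\mu(r),\,c_0\omega(r)\big\}\qquad\hbox{for }r\le R.
\ee

Let $r_i=2^{-i}R$ and $2c_1=2^{-p'}(1-2^{-p'})c_0$. If $\mu(r_i)>c_0\omega(r_i)$ for all $i\ge0$, then \eqref{drop} and \eqref{doub} give
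$$\mu(R)\ge(1-2^{-p'})c_0\sum_i\omega(r_i)\ge2c_1V(x,R).$$
This is impossible, because $\mu(R)$ is finite, $\mu(R)\le c_1V(x,R)$ and $V(x,R)>0$. Thus $\mu(r_i)\le c_0\omega(r_i)$ for some $i$. Then \eqref{drop} and \eqref{doub} give
$$\mu(r_{i+1})\le2^{-p'}\mu(r_i)\le c_0\omega(r_{i+1}).$$
By induction the same holds at all later steps, and so $\mu(r)\to0$.
\end{proof}

\begin{theo}\label{suff}
Assume (j1), (j2), and let $\O\subset D$ be $\CC_q$-quasi open. Then there is a bounded nonnegative function $u\in W^{1,p}_0(D)$ such that
$$\{u>0\}=\O\ \hbox{ q.e.}\qquad\hbox{and}\qquad\dive\nabla_zj(x,\nabla u)\in X_q.$$
\end{theo}

\begin{proof}
{\it Step 1: a distance from $D\setminus\O$.} By Lemma \ref{pot}(b) and the homogeneity of $W_3$, for every $n\ge1$ there are an open set $G_n\subset D$ and a function $h_n\ge0$ such that
$$U_n=\O\cup G_n\hbox{ is open},\qquad\|h_n\|_{L^q(\R^d)}\le2^{-n},\qquad W_3h_n\ge n\hbox{ on }G_n.$$
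We take $h=1+\sum_nh_n$ and define $g$, $\omega$, $V$ as above. By \eqref{VW} and Lemma \ref{pot}(c), the set $N=\{x\in D:V(x,1)=+\infty\}$ has zero $p$-capacity. For $x\in D\setminus N$ the function $V(x,\cdot)$ increases continuously from $0$ to $+\infty$, while $V(x,R)=+\infty$ for $x\in N$ and $R>0$. Set
$$\rho(y)=\min\Big\{1,\ \inf_{z\in D\setminus\O}V(z,|y-z|)\Big\}\qquad\hbox{for }y\in D.$$
Then $\rho=0$ on $D\setminus\O$. Outside $N$ the function $\rho$ is an infimum of continuous functions, so it is measurable.

For $x,y,z\in D$, \eqref{doub} and \eqref{move} give
\[\begin{split}
V(z,|y-z|)&\le2^{p'}V\big(z,\max\{|x-z|,|x-y|\}\big)\\
&\le C_0\big(V(z,|x-z|)+V(x,|x-y|)\big)
\end{split}\]
with $C_0=C_0(d,p)\ge1$. Therefore
\be\label{tri}
\rho(y)\le C_0\big(\rho(x)+V(x,|x-y|)\big)\qquad\hbox{for all }x,y\in D.
\ee
Let $\theta=1/(2C_0)$ and $\eps=c_1\theta^2$, and let $u$ be the solution of \eqref{fid} with $\xi=\eps\rho$. In view of \eqref{inXq}, it remains to identify the set $\{u>0\}$.

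{\it Step 2: $u=0$ q.e. on $D\setminus\O$.} It suffices to prove that, for every $k\ge0$,
$$u\le\eps\theta^{k-1}\qquad\hbox{q.e. on }Z_k=\{x\in D\ :\ \rho(x)\le\theta^k\}.$$
For $k=0$ this follows from $u\le\eps$. Assume it for $k$, let $x\in Z_{k+1}\setminus N$ be a Lebesgue point of $u$, and choose $R$ with $V(x,R)=\theta^{k+1}$. By \eqref{tri} we have $D\cap B_R(x)\subset Z_k$. Hence, a.e. in $D\cap B_R(x)$,
$$\xi\le\eps\theta^k\qquad\hbox{and}\qquad u\le\eps\theta^{k-1}=c_1V(x,R).$$
Lemma \ref{core} gives $u(x)\le\eps\theta^k$, which is the assertion for $k+1$.

{\it Step 3: $u>0$ q.e. on $\O$.} Since $B_r(z)\subset B_{2r}(y)$ for $r\ge|y-z|$, there is $C_1=C_1(d,p)$ such that
$$W_3h(z)\le V(z,|y-z|)+C_1W_6h(y)\qquad\hbox{for all }y,z\in D.$$
Fix $t>0$ and $n\ge1+C_1t$, and consider the open set $H_t=D\cap\{W_6h>t\}$. Let $y\in U_n\setminus H_t$ and $z\in D\setminus\O$. If $z\in G_n$, the last inequality gives $V(z,|y-z|)\ge1$. If $z\notin G_n$, then $z\notin U_n$ and we use \eqref{VW}. Thus
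\be\label{rholow}
\rho(y)\ge\min\big\{1,\ \dist(y,\partial U_n)^{p'}/p'\big\}\qquad\hbox{for }y\in U_n\setminus H_t.
\ee

Take $\psi\in W^{1,p}(\R^d)$ with $0\le\psi\le1$, $\psi=1$ on $H_t$ and $\|\psi\|^p_{W^{1,p}}\le\cp_p(H_t)+1/t$. Let $\phi\in C_c^\infty(U_n)$ with $0\le\phi\le1$, and set $\zeta=\phi(1-\psi)$. By \eqref{rholow}, $s\zeta\le\xi$ a.e. for all small $s>0$. Comparing $u$ with $\max\{u,s\zeta\}$ in \eqref{fid}, we get
$$\frac1\Lambda\int_{\{u<s\zeta\}}|\nabla u|^p\,dx+\int_Dg\,(s\zeta-u)^+\,dx\le\Lambda s^p\int_D|\nabla\zeta|^p\,dx.$$
So the functions $\zeta_s=(\zeta-u/s)^+$ are bounded in $W^{1,p}_0(D)$ and $\|\zeta_s\|_{L^1}\le Cs^{p-1}$. Hence $\zeta_s\to0$ weakly as $s\to0$. All of them belong to the set
$$\big\{v\in W^{1,p}_0(D)\ :\ v=\zeta\hbox{ q.e. on }\{u=0\}\big\},$$
which is convex and closed, and therefore weakly closed. It follows that $\zeta=0$ q.e. on $\{u=0\}$.

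Letting $\phi$ run through a sequence increasing to $1_{U_n}$, we obtain $\psi=1$ q.e. on $\O\cap\{u=0\}$. Consequently
$$\cp_p\big(\O\cap\{u=0\}\big)\le\cp_p(H_t)+1/t,$$
and the right-hand side tends to zero as $t\to\infty$, by Lemma \ref{pot}(c).
\end{proof}

The description of the class $\OO_q$ is now complete.

\begin{theo}\label{main}
Let $1<p<d$ and $1<q<\infty$, and let $j$ satisfy (j1), (j2). For a set $\O\subset D$ the following conditions are equivalent:
\begin{itemize}
\item[(i)] $\O\in\OO_q$;
\item[(ii)] $\O$ coincides q.e. with a $\CC_q$-quasi open set;
\item[(iii)] $\O=\{u>0\}$ q.e. for some bounded nonnegative $u\in W^{1,p}_0(D)$ such that $f=-\dive\nabla_zj(x,\nabla u)$ belongs to $L^q(D)$.
\end{itemize}
If they hold and $|\O|>0$, then $\O$ is, up to sets of measure zero, the only solution of \eqref{shape} with this $f$, $\lambda=0$ and $m=|\O|$.
\end{theo}

\begin{proof}
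Theorems \ref{necess} and \ref{suff} show that (i) implies (ii) and that (ii) implies (iii). If (iii) holds, then $f\in X_q$ and, by strict convexity, $u$ is the only minimizer of $J_f$ in $W^{1,p}_0(D)$. Hence $u$ is the only solution of \eqref{aux} when $\lambda=0$ and $m\ge|\O|$, which gives (i). Every solution of \eqref{shape} then contains $\O$ q.e., and so coincides with $\O$ a.e. if $m=|\O|$.
\end{proof}

\section{Cases when all optimal domains are open}\label{sopen}

Examples of $\CC_q$-quasi open sets are obtained as follows. Let $K_n$ be compact sets, contained in open sets $A_n$ with $\sum_n\CC_q(A_n)<\infty$. Then
\be\label{cheese}
\O=D\setminus\bigcup_nK_n\quad\hbox{is $\CC_q$-quasi open}.
\ee
Indeed, for $G=D\cap\bigcup_{n>k}A_n$ the set $\O\cup G=\big(D\setminus\bigcup_{n\le k}K_n\big)\cup G$ is open, and $\CC_q(G)\to0$ as $k\to\infty$.

\begin{theo}\label{thopen}
Assume (j1), (j2). If
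\be\label{range}
q<\frac dp,\qquad\hbox{or}\qquad q=\frac dp\ \hbox{ and }\ p>\frac d{d-1},
\ee
then there are $f\in X_q$ and $m>0$ such that no solution of \eqref{shape} with $\lambda=0$ coincides a.e. with an open set. If \eqref{range} fails, then $\OO_q$ consists exactly of the sets that coincide q.e. with an open subset of $D$.
\end{theo}

\begin{proof}
For $q=d/p$, the inequality $\beta>1$ is equivalent to $p>d/(d-1)$. So \eqref{range} fails exactly when $\CC_q=\HH^0_\infty$, and the second assertion follows from Theorem \ref{main}.

Under \eqref{range} we have $\CC_q(B_r)\to0$ as $r\to0$; for the Bessel capacity this holds because $p'\beta\le d$, see \cite[Section 5.1]{AH}. Take a dense sequence $(x_n)$ in $D$ and radii $r_n$ with $\sum_n\CC_q(B_{2r_n})<\infty$ and $\sum_n|B_{r_n}|<|D|$. By \eqref{cheese}, the set $\O=D\setminus\bigcup_n\overline{B_{r_n}(x_n)}$ is $\CC_q$-quasi open. It has positive measure, and its complement has positive measure in every ball, so it does not coincide a.e. with an open set. We conclude by the last part of Theorem \ref{main}.
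\end{proof}

\begin{rema}
The threshold $p=d/(d-1)$ agrees with the known boundedness of Wolff potentials of functions in the Lorentz space $L^{d/p,1/(p-1)}$, see \cite{Ci}. This space contains $L^{d/p}$ precisely when $p\le d/(d-1)$. In the plane this is always the case, so there the critical exponent $q=2/p$ only produces open optimal domains.
\end{rema}

\begin{exam}\label{strict}
Let $1<q_1<q_2<\infty$ with $q_1<d/p$. We construct a set of $\OO_{q_1}$ that does not coincide a.e. with any set of $\OO_{q_2}$. In particular, the result of \cite{BS} that all $p$-quasi open sets are optimal for $L^1$ data extends to no exponent $q>1$.

Fix $\kappa$ with $\max\{d-pq_2,0\}<\kappa<d-pq_1$, and set $\ell_n=2^{-n}$, $r_n=\ell_n^{d/\kappa}$. Let $K_n$ be the union of the closed balls of radius $r_n$ centered at the points of $D\cap\ell_n\mathbb Z^d$. There are at most $Cr_n^{-\kappa}$ such balls, and they are disjoint for large $n$. Since $\CC_{q_1}(B_r)\le Cr^{d-pq_1}$ for $r\le1$ (see \cite[Section 5.1]{AH}) and $\sum_nr_n^{d-pq_1-\kappa}<\infty$, the set
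$$\O=D\setminus\bigcup_{n\ge n_0}K_n$$
belongs to $\OO_{q_1}$, by \eqref{cheese} and Theorem \ref{main}. For large $n_0$ it has positive measure.

The measures $\mu_n=\ell_n^d|B_{r_n}|^{-1}1_{K_n}\,dx$ converge weakly in $D$ to the Lebesgue measure. Considering separately the cases $r\le r_n$, $r_n\le r\le\ell_n$ and $r\ge\ell_n$, one finds $\mu_n(B_r(x))\le Cr^\kappa$ for all balls, with $C$ independent of $n$. Let $\O'\subset D$ coincide a.e. with $\O$, and let $G\subset D$ be an open set such that $\O'\cup G$ is open. Since $\mu_n(\O')=0$ for $n\ge n_0$,
$$|\O|\le\liminf_n\mu_n(\O'\cup G)=\liminf_n\mu_n(G)\le C\HH^\kappa_\infty(G).$$
By Lemma \ref{pot}(b) and (c), $\HH^\kappa_\infty(G)$ tends to zero with $\CC_{q_2}(G)$. Hence $\O'$ is not $\CC_{q_2}$-quasi open, and Theorem \ref{main} gives the claim.
\end{exam}

\section{Optimal domains with finite perimeter and empty interior}\label{sgen}

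The optimal domains constructed so far correspond to $\lambda=0$. From now on we take
\be\label{model}
j(x,z)=\frac1p|z|^p,\qquad\lambda>0,\qquad m=|D|,
\ee
and we write $I_f(v)=J_f(v)+\lambda|\{v\ne0\}|$. We need to join two functions with bounded $p$-Laplacian, and this is again done by an $L^1$ approximation. The proof uses the energy method for dead cores (see \cite{ADS}, and \cite{Ta} for related coincidence sets of the $p$-Laplacian).

\begin{lemm}\label{glue}
For every $L>0$ there is $K=K(d,p,L)$ with the following property. If $\psi$ is $L$-Lipschitz on $\R^d$ and vanishes outside $B_3(0)$, there is a Lipschitz function $w$ with $|\Delta_pw|\le K$ in $\R^d$ such that, for every $x$,
$$|\Delta_p\psi|\le L\ \hbox{ in }B_{1/4}(x)\qquad\Longrightarrow\qquad w=\psi\ \hbox{ in }B_{1/8}(x).$$
\end{lemm}

\begin{proof}
Let $K\ge L+1$; the constants below depend only on $d,p,L$. Let $w$ be the unique minimizer of
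$$E_\psi(v)=\int_{\R^d}\Big[\frac1p|\nabla v|^p+K|v-\psi|\Big]dx$$
among the functions $v\in L^1(\R^d)$ with $\nabla v\in L^p$. As in \eqref{inXq} we have $|\Delta_pw|\le K$, and comparison with $\psi$ gives $\|w-\psi\|_{L^1}\le C/K$.

We first check that $w$ is $L$-Lipschitz. For $e\in\R^d$ put $w_e=w(\cdot+e)$, $\psi_e=\psi(\cdot+e)$ and $\phi=(w-w_e-L|e|)^+$. We have $\psi\le\psi_e+L|e|$, and
$$|a_2-b_1|+|a_1-b_2|\le|a_1-b_1|+|a_2-b_2|\qquad\hbox{if }a_2\le a_1,\ b_1\le b_2.$$
Using this on $\{\phi>0\}$ with $a_1=w$, $a_2=w_e+L|e|$, $b_1=\psi$, $b_2=\psi_e+L|e|$, we get
$$E_\psi(w-\phi)+E_{\psi_e}(w_e+\phi)\le E_\psi(w)+E_{\psi_e}(w_e).$$
Since $w_e$ minimizes $E_{\psi_e}$, uniqueness gives $\phi=0$, as wanted.

Assume now $|\Delta_p\psi|\le L$ in $B_{1/4}(x)$. Set
$$v=w-\psi,\qquad H=|\nabla w|^{p-2}\nabla w-|\nabla\psi|^{p-2}\nabla\psi,\qquad\nu=\min\{2,p\}.$$
Both gradients are bounded by $L$, so the usual monotonicity inequalities for the map $z\mapsto|z|^{p'-2}z$ give $H\cdot\nabla v\ge c|H|^{\nu'}$, where $\nu'=\max\{2,p'\}$. Let $\eta\in C_c^\infty(B_{1/4}(x))$ with $0\le\eta\le1$. Differentiating $E_\psi(w+t\eta^2v)$ at $t=0$ and using the bound on $\Delta_p\psi$, we obtain
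$$c\int\eta^2|H|^{\nu'}+(K-L)\int\eta^2|v|\le2\int\eta|H||v||\nabla\eta|.$$
Since $\eta^{\nu'}\le\eta^2$, Young's inequality yields
$$\int\eta^2|v|\le C\int|v|^\nu|\nabla\eta|^\nu.$$

Let $r_k=(1+2^{-k})/8$ and $Y_k=\int_{B_{r_k}(x)}|v|$. For large $K$ we have $Y_k\le1$. As $v$ is $2L$-Lipschitz, $|v|\le2Ls+Cs^{-d}Y_k$ in $B_{r_k}(x)$ for all $0<s\le1/8$, and hence $|v|\le CY_k^{1/(d+1)}$ there. Therefore
$$Y_{k+1}\le C4^k\,Y_k^{1+(\nu-1)/(d+1)},\qquad Y_0\le C/K.$$
For $K$ large enough this forces $Y_k\to0$, that is, $v=0$ in $B_{1/8}(x)$.
\end{proof}

\begin{theo}\label{generic}
Assume \eqref{range} and \eqref{model}. There is a dense $G_\delta$ subset of $X_q$ such that, for every $f$ in it, every solution $\O$ of \eqref{shape} has finite perimeter and satisfies
$$0<|\O\cap B|<|B|\qquad\hbox{for every ball }B\subset D.$$
\end{theo}

\begin{proof}
Every solution coincides a.e. with $\{u\ne0\}$ for a minimizer $u$ of $I_f$. The perimeter is finite for all $f\in X_q$, by the argument of \cite{Bu} and \cite[Section 5]{BS}. Indeed, comparison with $(|u|-t)^+\sign u$ gives
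$$\int_{\{0<|u|\le t\}}\Big[\frac1p|\nabla u|^p+\lambda\Big]dx\le t\|f\|_{L^1}.$$
By Young's inequality and the coarea formula, the sets $\{|u|>s\}$ have bounded perimeters along a sequence $s\to0$, and we conclude by lower semicontinuity.

For a ball $B\subset D$, let $\mathcal U_B$ be the set of $f\in X_q$ such that all minimizers of $I_f$ satisfy $|B\cap\{u\ne0\}|>0$. Let $\mathcal V_B$ be the set of those for which all minimizers satisfy $|B\cap\{u=0\}|>0$. By Baire's theorem, applied to the balls with rational center and radius, it suffices to show that $\mathcal U_B$ and $\mathcal V_B$ are open and dense. We take the center of $B$ as the origin and write $B_r=B_r(0)$.

{\it Step 1: openness.} Let $f_n\to f$ in $X_q$ and let $u_n$ minimize $I_{f_n}$. Up to a subsequence, $u_n\to u$ weakly in $W^{1,p}_0(D)$ and a.e. For every $v$ we have $\limsup_nI_{f_n}(u_n)\le I_f(v)$. Moreover
$$J_f(u)\le\liminf_nJ_{f_n}(u_n)\qquad\hbox{and}\qquad1_{\{u\ne0\}}\le\liminf_n1_{\{u_n\ne0\}}\ \hbox{ a.e.}$$
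Hence $u$ minimizes $I_f$, and the choice $v=u$ gives $|\{u_n\ne0\}|\to|\{u\ne0\}|$. It follows that $1_{\{u_n\ne0\}}\to1_{\{u\ne0\}}$ in $L^1$. So the complements of $\mathcal U_B$ and $\mathcal V_B$ are closed.

{\it Step 2: reduction to smooth data.} The space $C_c^\infty(D\setminus\{0\})$ is dense in $X_q$. In fact, a continuous functional on $X_q$ has the form $f\mapsto\int af+\langle f,b\rangle$ with $a\in L^{q'}(D)$ and $b\in W^{1,p}_0(D)$. If it vanishes on that space, then $b=-a\in L^{q'}(D)$. Truncating $b$ we get $\langle f,b\rangle=\int fb$ for all $f\in X_q$, so the functional is zero.

It is thus enough to approximate a function $f\in C_c^\infty(D)$ that vanishes on a ball $B_{R_0}\subset B$. We do so in $L^{\bar q}(D)$, where $\bar q=\max\{q,(p^*)'\}$; this space embeds continuously in $X_q$. Since $(p^*)'<d/p$, condition \eqref{range} also holds for $\bar q$.

{\it Step 3: density of $\mathcal U_B$.} Fix $1<\alpha<p$. The data $f+r^{-\alpha}1_{B_r}$ tend to $f$ in $L^{\bar q}$ as $r\to0$. If a corresponding minimizer vanished a.e. in $B$, adding $(r-|x|)^+$ to it would change the functional by at most $Cr^d-cr^{d+1-\alpha}$, which is negative for small $r$. So these data belong to $\mathcal U_B$.

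{\it Step 4: a problem with an insulated cavity.} For $R<R_0/8$, let $u_R$ minimize
$$I^R(v)=\int_{D\setminus B_R}\Big[\frac1p|\nabla v|^p-fv\Big]dx+\lambda\big|\{v\ne0\}\setminus B\big|$$
in $W^{1,p}_0(D)$. Every $v$ can be modified inside $B_R$ so that $\|\nabla v\|_{L^p(B_R)}\le C\|\nabla v\|_{L^p(B_{2R}\setminus B_R)}$, with $C$ independent of $R$. Hence $u_R$ exists, and the Sobolev inequality holds on $D\setminus B_R$ with a uniform constant. Comparison with truncations gives
$$\int_{\{|u_R|>k\}\setminus B_R}|\nabla u_R|^p\,dx\le C\int_{D\setminus B_R}(|u_R|-k)^+\,dx\qquad\hbox{for all }k>0.$$
By Stampacchia's iteration, $|u_R|\le C$ on $D\setminus B_R$ with $C$ independent of $R$. Minimality also gives
\be\label{neu}
\int_{B_{R_0}\setminus B_R}|\nabla u_R|^{p-2}\nabla u_R\cdot\nabla\phi\,dx=0\qquad\hbox{for every }\phi\in W^{1,p}_0(B_{R_0}).
\ee

Let $o(r)$ be the oscillation of $u_R$ on $B_r\setminus\overline{B_R}$. By \eqref{neu} and truncation, the supremum and the infimum on this set are attained on $\partial B_r$ when $R<r<R_0$. For $2R\le r<R_0/2$ we apply Harnack's inequality along $\partial B_r$ to the function $u_R-\inf_{B_{2r}\setminus\overline{B_R}}u_R$, and we get $o(r)\le(1-c)\,o(2r)$ with $c=c(d,p)>0$. Therefore
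$$\sigma_R:=o(4R)+R\to0\qquad\hbox{as }R\to0.$$

{\it Step 5: filling the cavity.} Let $c_R$ be a value of $u_R$ in $B_{4R}\setminus\overline{B_R}$, and define
$$\psi_0(x)=\frac{u_R(Rx)-c_R}{\sigma_R}\ \hbox{ if }1<|x|<4,\qquad\psi_0(x)=\psi_0\Big(\frac x{|x|^2}\Big)\ \hbox{ if }\frac14<|x|<1.$$
Then $|\psi_0|\le1$. By \eqref{neu} and a change of variables, $\psi_0$ is a weak solution of
$$\dive\big(b(x)|\nabla\psi_0|^{p-2}\nabla\psi_0\big)=0\ \hbox{ in }\{1/4<|x|<4\},\qquad b(x)=\max\big\{1,|x|^{2(p-d)}\big\}.$$
Since $b$ is positive and Lipschitz there, the interior gradient estimate (see \cite{Man}) gives $|\nabla\psi_0|\le C(d,p)$ in $\{1/3<|x|<3\}$. In the same set $\Delta_p\psi_0=-|\nabla\psi_0|^{p-2}\nabla\psi_0\cdot\nabla b/b$ is bounded by $C(d,p)$.

Let $\psi$ be the product of $\psi_0$ and a fixed cut-off function, supported in $\{1/3<|x|<3\}$ and equal to one on $\{1/2\le|x|\le2\}$. Lemma \ref{glue} gives a Lipschitz function $w$ with
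$$|\Delta_pw|\le K(d,p),\qquad w=0\ \hbox{ in }B_{1/8},\qquad w=\psi_0\ \hbox{ in }\{7/8<|x|<9/8\}.$$

Next, fix a nondecreasing $\Phi\in C^1(\R)$ such that $\Phi=0$ on $(-\infty,1]$, $\Phi=1$ on $[2,+\infty)$, and $(\Phi')^{p-1}$ is smooth. For $T\ge1$ the function $\chi(x)=\Phi\big(T^{-1}\log(1/|x|)\big)$ satisfies
$$|\Delta_p\chi|\le CT^{1-p}|x|^{-p}1_{\{e^{-2T}\le|x|\le e^{-T}\}}.$$
Hence $\|\Delta_p\chi\|_{L^{\bar q}}\to0$ as $T\to\infty$. This is clear if $\bar q<d/p$. If $\bar q=d/p$, the norm is at most $CT^{1-p+p/d}$, and the exponent is negative by \eqref{range}. We choose $T$ so large that $e^{-T}<R/8$ and $\|\Delta_p\chi\|_{L^{\bar q}}\le R$, and we set
$$\bar u(x)=\begin{cases}
u_R(x)&\hbox{in }D\setminus B_R,\\
c_R\big(1-\chi(x)\big)+\sigma_Rw(x/R)&\hbox{in }B_{9R/8}.
\end{cases}$$
The two expressions agree where both apply. The function $\bar u$ belongs to $W^{1,p}_0(D)$ and vanishes near the origin. It equals $c_R(1-\chi)$ in $B_{R/8}$, and $c_R+\sigma_Rw(x/R)$ in $B_{9R/8}$ outside the support of $\chi$. Thus $\Delta_p\bar u$ is a bounded function in $B_{9R/8}$, and it vanishes a.e. in $B_{9R/8}\setminus B_R$. The datum $f_R=f-1_{B_R}\Delta_p\bar u$ satisfies
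$$\|f_R-f\|_{L^{\bar q}}\le C\sigma_R^{p-1}R^{d/\bar q-p}+|c_R|^{p-1}R\to0\qquad\hbox{as }R\to0.$$

{\it Step 6: density of $\mathcal V_B$.} It remains to show that $f_R\in\mathcal V_B$. Extending test functions to elements of $W^{1,p}_0(B_{9R/8})$ and using \eqref{neu}, we find
$$\int_{B_R}|\nabla\bar u|^{p-2}\nabla\bar u\cdot\nabla\phi\,dx=\int_{B_R}f_R\phi\,dx\qquad\hbox{for every }\phi\in W^{1,p}(B_R).$$
By convexity, $\bar u$ minimizes $N^R(v)=\int_{B_R}\big[\frac1p|\nabla v|^p-f_Rv\big]dx$ in the whole space $W^{1,p}(B_R)$. It also minimizes $I^R$, and
$$I_{f_R}(v)=I^R(v)+N^R(v)+\lambda\big|B\cap\{v\ne0\}\big|.$$
If $v\ne0$ a.e. in $B$, we therefore have
$$I_{f_R}(v)\ge I^R(\bar u)+N^R(\bar u)+\lambda|B|>I_{f_R}(\bar u),$$
because $\bar u$ vanishes near the origin. No such $v$ can be a minimizer, and the proof is complete.
\end{proof}

\begin{rema}
Condition \eqref{range} is necessary in Theorem \ref{generic}, since otherwise all optimal domains are open by Theorem \ref{thopen}. For a fixed $\lambda>0$ the optimal domains are $\CC_q$-quasi open and have finite perimeter; we do not determine which sets with these two properties occur.
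\end{rema}

\end{document}
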